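# Optimal Functional Bilinear Regression from Sparse to Dense Random Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional bilinear regression predicts a scalar from a random surface through a low-rank coefficient. Its minimax theory assumes complete surfaces, and Yang, Shao, Shen and Zhu (2023) conjectured that incomplete observation adds a nonparametric term to the rate. We determine this term for periodic Gaussian surfaces whose covariance is comparable to a product Sobolev kernel. The coefficient is Sobolev smooth with bounded rank, and the smoothness and measurement noise level are known. Each surface is recorded on its own uniformly random grid. For a known covariance, and for an unknown covariance in this class, we find the minimax prediction risk up to constants, uniformly in the sample size, grid dimensions and noise level $\tau\in[0,1]$.

Each direction faces the noise variance divided by the grid size in the other direction. When this ratio is small and the surface is sufficiently smooth, rare clusters of grid lines govern the rate, and the exponent of $n$ depends on the number of lines. An unknown covariance costs exactly one row and one column. When at least two complete error-free sections are observed, as in the design behind the conjecture, separability removes this cost.

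## 1 Introduction

The functional linear regression (FLR) model $Y=\int X(t)\beta(t)\,dt+\epsilon$ relates a scalar to a random curve. For a random surface, Yang et al. (2023) introduced functional bilinear regression (FBLR),

$$Y=\iint X(s,t)B(s,t)\,ds\,dt+\epsilon,\qquad B(s,t)=\sum_{i=1}^R\alpha_i(s)\beta_i(t).\tag{1}$$

For $R=1$, a separable covariance and complete surfaces, they obtained the prediction rate $n^{-2r/(2r+1)}$. This is also the one-way rate of Cai and Yuan (2012). They further experimented with data consisting of $L$ random sections $X(\cdot,T_1),\ldots,X(\cdot,T_L)$ per subject. They conjectured that the rate survives very dense sampling and otherwise acquires an additional nonparametric term, whose form they left open.

Sampling transitions for means and covariances were studied by Cai and Yuan (2011) and Zhang and Wang (2016). For one-way FLR with noisy discrete observations, Zhou, Yao and Zhang (2023) gave conditions for attaining the complete-data rate. Yan and Yao (2026a) established minimax rates from sparse to dense designs. Yan and Yao (2026b) attained these rates by principal components, and also describe related work of Cai and Li on trigonometric eigenfunctions. We claim no novelty for the one-way rate with noise of fixed size.

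That rate does not answer the two-way question. Averaging along a densely observed direction removes the measurement noise, and the remaining problem can have different exponents. Under Conditions 1–3 below, our contributions are as follows.

First, we obtain matching bounds for random $m_1\times m_2$ grids, including all logarithmic factors. They settle the conjecture in the periodic Gaussian Sobolev setting for every $L\ge2$. For $L=1$, consistency is impossible when the covariance is unknown.

Second, the additional term is not determined by $r$. If the covariance eigenvalues decay as $k^{-2a}$, noise of fixed size makes the problem ill-posed of degree $2a$. Without noise, the degree falls as sections are added, until it lies between $a+1/2$ and $a+1$. For $a>1$, different fixed values of $L$ can therefore give different powers of $n$.

Third, we identify the price of an unknown covariance. Without structural assumptions beyond Condition 1, an $m_1\times m_2$ grid is worth an $(m_1-1)\times(m_2-1)$ grid with known covariance. With complete sections and a separable covariance, nothing is lost.

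Several ingredients have precedents. Kriging and off-diagonal products are used for sparse curves by Yao, Müller and Wang (2005). Close design pairs improve variance estimation in Shen et al. (2020), and de Boor (1975) relates divided differences to smooth interpolation. Separability is exploited for covariance estimation by Zhou (2014) and Masak, Rubín and Panaretos (2021). Our iteration combines corrected moments (Loh and Wainwright, 2012), nuclear norm penalties (Negahban and Wainwright, 2011) and the robust matrix mean of Minsker (2018).

Section 2 constructs the estimator, Section 3 states the rates, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and definitions

Let $\mathbb T=\mathbb R/\mathbb Z$, $e_k(t)=e^{2\pi ikt}$ and $\langle k\rangle=\max(1,|k|)$. The Sobolev space $H^u$ has norm $\|f\|_u^2=\sum_k\langle k\rangle^{2u}|f_k|^2$, where $f_k$ is the $k$th Fourier coefficient. For $z=(j,k)$, put $e_z=e_j\otimes e_k$.

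Fix $a_1,a_2,b_1,b_2>1/2$, $M>1$ and $R\ge1$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on these numbers. Define

$$r_\ell=a_\ell+b_\ell,\qquad G_\ell(t,t')=\sum_k\langle k\rangle^{-2a_\ell}e_k(t-t'),\qquad C_0=G_1\otimes G_2.$$

**Condition 1.** $X$ is a centered continuous Gaussian surface on $\mathbb T^2$. Its covariance satisfies $M^{-1}C_0\preceq C\preceq MC_0$.

**Condition 2.** Model (1) holds with $B$ in the unit ball of $H^{b_1}\otimes H^{b_2}$. The error $\epsilon$ is $N(0,\sigma^2)$, independent of $X$, with unknown $\sigma\le1$.

**Condition 3.** For each of $n$ independent subjects we observe $Y$, uniform points $S_1,\ldots,S_{m_1}$ and $T_1,\ldots,T_{m_2}$, and

$$U_{gh}=X(S_g,T_h)+\tau\varepsilon_{gh}.$$

The level $\tau\in[0,1]$ is known. The points and the standard normal variables $\varepsilon_{gh}$ are mutually independent and independent of $(X,\epsilon)$. We also allow $m_1=\infty$, meaning that $\tau=0$ and the sections $X(\cdot,T_h)$ are observed completely.

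Condition 1 requires no separability, stationarity, eigenvalue gaps or known eigenfunctions. The *effective noise levels* of the two directions are

$$\tau_1=\tau/\sqrt{m_2},\qquad \tau_2=\tau/\sqrt{m_1}.$$

### 2.2 Unbiased scores in one direction

We drop the subscript $\ell$ and consider $m$ uniform points $T=(T_1,\ldots,T_m)$ with any noise level $\tau\ge0$. Put

$$\lambda_k=\langle k\rangle^{-2a},\qquad \Sigma_T=G(T,T)+\tau^2\mathrm{Id},\qquad \|f\|_T^2=f(T)^*\Sigma_T^{-1}f(T).$$

Since $G$ is the reproducing kernel of $H^a$, we have $\|f\|_T\le\|f\|_a$. Define

$$\theta_k=\lambda_k\mathbb E\|e_k\|_T^2,\qquad \xi_k f=\frac{\lambda_k}{\theta_k}\,e_k(T)^*\Sigma_T^{-1}f(T).$$

For a functional $\Lambda f=\sum_hw_hf(T_h)$, write $\|\Lambda\|^2=\sum_j\lambda_j|\Lambda e_j|^2+\tau^2\sum_h|w_h|^2$. Rotation invariance gives $\mathbb E\,e_k(T)^*\Sigma_T^{-1}e_j(T)=0$ for $j\ne k$. Hence, for $f\in H^a$ and finitely supported $(c_k)$,

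$$\mathbb E\,\xi_kf=f_k,\qquad \mathbb E\Big\|\sum_kc_k\xi_k\Big\|^2=\sum_k|c_k|^2\frac{\lambda_k}{\theta_k}.\tag{2}$$

We now define an explicit bound for the variance inflation $1/\theta_k$. Write $2a-1=2p+\gamma$ with an integer $p\ge0$ and $0\le\gamma<2$. For $0<\delta_1\le\cdots\le\delta_{p+1}$, let

$$V(\delta)=\delta_1^2\cdots\delta_p^2\times\begin{cases}\delta_{p+1}^{\gamma},&\gamma>0,\\ \log(e\delta_{p+1}/\delta_p),&\gamma=0.\end{cases}$$

This function is nondecreasing in each argument and homogeneous of degree $2a-1$.

Let $u_1\le\cdots\le u_{m-1}$ be the distances from $T_1$ to the other points, and set $u_i=1$ for $i\ge m$. For real $K\ge1$, put $\delta_i=\max(u_i,1/K)$ and

$$I(K;m,\tau)=m\,\mathbb E\frac1{\tau^2+V(\delta)},\qquad v(K;m,\tau)=1+\frac{K^{2a}}{I(K;m,\tau)},$$

$$\rho(n,m,\tau)=\min_{K\ge1}\Big\{K^{-2r}+\frac{K\,v(K;m,\tau)}n\Big\}.\tag{3}$$

For $m=\infty$, take $\xi_kf=f_k$ and $\theta_k=v=1$. Restoring the direction subscripts, our two rates are

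$$\Psi_i=\rho_1(n,m_1-i,\tau_1)+\rho_2(n,m_2-i,\tau_2),\qquad i=0,1.$$

### 2.3 Two-way moments

We first treat an unknown covariance. Set $m_\ell'=m_\ell-1$ and $\Psi=\Psi_1$. If $\Psi\ge1$, the estimator is zero. Otherwise put $J_*=\Psi^{-1/(2r_1)}$ and $K_*=\Psi^{-1/(2r_2)}$.

**Frequency tiles.** Let $\mathcal I_1=\{0\}$ and $\mathcal I_J=\{j:J/2\le|j|<J\}$ for $J=2,4,\ldots$, so that $|\mathcal I_J|=J$. For dyadic $K\le K_*$, write $K=K_*^x$ and $J_K=J_*^{1-x}$. Let $\mathcal S$ be the union of the blocks $\mathcal I_J\times\mathcal I_K$ over dyadic $K\le K_*$ and $J\le J_K$. Cut each block into square tiles $Q$ of side $D_Q=\min(J,K)$.

**Scores.** On the blocks with second index $K$, use the working noise levels

$$\varsigma_1=\tau_1^{1-x}m_1^{x/2},\qquad \varsigma_2=\tau_2^xm_2^{(1-x)/2}.$$

Both are taken to be zero if $\tau=0$. Thus $\varsigma_1\varsigma_2=\tau$. Construct $\xi_j$ and $\xi_k$ from the first $m_1'$ and $m_2'$ points with these levels. If $U'$ is the corresponding subarray of observations, set

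$$\lambda_z=\langle j\rangle^{-2a_1}\langle k\rangle^{-2a_2},\qquad Z_z=\lambda_z^{-1/2}(\xi_j\otimes\xi_k)U'.$$

The reserved row and column supply one further measurement. Define

$$N_*=Y,\qquad N_z=U_{m_1m_2}\,e_z(S_{m_1},T_{m_2}),\qquad \mu_\iota=\mathbb E(N_\iota Z)\quad(\iota\in\{*\}\cup\mathcal S).$$

When $m_1=\infty$, the reserved measurement is the last section evaluated at an independently drawn uniform point.

**Robust averages.** The scores can have heavy tails. Put

$$\bar v_K=v_1(J_K;m_1',\varsigma_1)\,v_2(K;m_2',\varsigma_2),\qquad \eta_Q^2=\frac{D_Q\bar v_K\log(4D_Q)}n,\qquad \vartheta_Q=\frac{\eta_Q}{D_Q\bar v_K}.$$

Let $H_i$ be the Hermitian dilation $\left(\begin{smallmatrix}0&W\\W^*&0\end{smallmatrix}\right)$ of $W=N_\iota Z_Q$ for subject $i$. We take $(\hat\mu_\iota)_Q$ to be the upper right block of

$$\frac1{n\vartheta_Q}\sum_{i=1}^n\psi_0(\vartheta_QH_i),\qquad \psi_0(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2).$$

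### 2.4 Optimization algorithm

Let $\mathcal A$ consist of the arrays supported on $\mathcal S$ with $\sum_z\langle j\rangle^{2r_1}\langle k\rangle^{2r_2}|A_z|^2\le1$. Define

$$\hat g(A)=\sum_{z\in\mathcal S}\lambda_z^{-1/2}A_z\hat\mu_z-\hat\mu_*,\qquad \operatorname{pen}(A)=\kappa\sum_Q\eta_Q\|A_Q\|_*.$$

Here $\|\cdot\|_*$ is the nuclear norm and $\kappa$ is a sufficiently large constant. Starting from $A^0=0$, perform $\lceil M^2\log n\rceil$ convex steps

$$A^{t+1}=\mathop{\arg\min}_{A\in\mathcal A}\Big\{\operatorname{Re}\langle\hat g(A^t),A\rangle+\frac M2\|A-A^t\|_F^2+\operatorname{pen}(A)\Big\}.\tag{4}$$

The last iterate $A$ gives the estimator $\hat B=\operatorname{Re}\sum_z\lambda_z^{-1/2}A_ze_z$.

If $C$ is known, use $m_\ell'=m_\ell$, $\Psi=\Psi_0$ and the exact arrays $\mu_z=(\lambda_{z'}^{-1/2}(Ce_z)_{z'})_{z'\in\mathcal S}$. For a separable covariance and complete sections, Appendix A.1 gives a version that also reserves no observations.

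## 3 Theoretical results: optimal rate of convergence

### 3.1 Preliminary

Like Yang et al. (2023), we measure the excess risk of predicting from a new complete surface,

$$\mathcal E(\hat B)=\langle\hat B-B,\,C(\hat B-B)\rangle.$$

Let $\mathcal C_{\rm all}$ be the class in Condition 1 and $\mathcal C_{\rm sep}$ its separable members. For a class $\mathcal C$, let $\mathfrak R(\mathcal C)=\inf_{\hat B}\sup\mathbb E\,\mathcal E(\hat B)$. The supremum runs over $C\in\mathcal C$ and all $(B,\sigma)$ allowed by Condition 2.

The following proposition evaluates (3) in its two principal regimes. Define

$$\nu(a,m)=\max\{2a+1-m,\ p+1+\min(\gamma,1)\},$$

$$\varpi(a,m)=\begin{cases}1,&\gamma=0\text{ and }m\ge p+1,\\-1,&\gamma=1\text{ and }m\ge p+2,\\0,&\text{otherwise}.\end{cases}$$

**Proposition 1.** *Uniformly in $n$ and finite $m\ge1$,*

$$\rho(n,m,0)\asymp n^{-\frac{2r}{2r+1}}+\left(\frac{\log^{\varpi}\big(e+n^{1/(2r+1)}/m\big)}{n\,m^{\nu}}\right)^{\frac{2r}{2r+\nu+1}}.\tag{5}$$

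*If $m^{1-2a}\le\tau^2\le1$, then*

$$\rho(n,m,\tau)\asymp n^{-\frac{2r}{2r+1}}+\Big(\frac{\tau^2}{nm}\Big)^{\frac{2r}{2r+2a+1}}.\tag{6}$$

### 3.2 Optimal rate of convergence

**Theorem 1.** *Under Conditions 1–3, the estimators of Section 2.4 satisfy the following bounds, uniformly in $n,m_1,m_2,\tau$ and the model parameters.*

1. *If $C$ is known, then $\mathbb E\,\mathcal E(\hat B)\lesssim\Psi_0$.*
2. *If $C$ is unknown and $m_1,m_2\ge2$, then $\mathbb E\,\mathcal E(\hat B)\lesssim\Psi_1$.*
3. *If $C$ is unknown but separable, $m_1=\infty$ and $m_2\ge2$, then $\mathbb E\,\mathcal E(\hat B)\lesssim\Psi_0$.*

**Theorem 2.** *Under Conditions 1–3, and with the same uniformity:*

1. *$\mathfrak R(\{C_0\})\gtrsim\Psi_0$.*
2. *If $m_1,m_2\ge2$, then $\mathfrak R(\mathcal C_{\rm all})\gtrsim\Psi_1$.*
3. *If $\min(m_1,m_2)=1$, then $\mathfrak R(\mathcal C_{\rm sep})\gtrsim1$.*

Since $C_0\in\mathcal C_{\rm sep}\subset\mathcal C_{\rm all}$, each bound in Theorem 1 is sharp. By Lemma 1 below, $\Psi_0\asymp\Psi_1$ whenever $m_\ell\ge p_\ell+3$ in both directions. The three classes then share one rate.

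**Corollary 1 (Random sections).** *Under Conditions 1–3, if $L\ge2$ complete error-free sections are observed per subject, then*

$$\mathfrak R(\mathcal C_{\rm sep})\asymp n^{-\frac{2r_1}{2r_1+1}}+\rho_2(n,L,0),\qquad \mathfrak R(\mathcal C_{\rm all})\asymp n^{-\frac{2r_1}{2r_1+1}}+\rho_2(n,L-1,0),$$

*with $\rho_2$ given by (5).*

For example, $a_\ell=b_\ell=2$ gives the following minimax rates.

| Sections | Known $C_0$ | Unknown, separable | Unknown, unrestricted |
|---|---|---|---|
| $L=1$ | $n^{-8/13}$ | $1$ | $1$ |
| $L=2$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-8/13}$ |
| $L=3$ | $(n\log n)^{-2/3}$ | $(n\log n)^{-2/3}$ | $n^{-2/3}$ |
| fixed $L\ge4$ | $(n\log n)^{-2/3}$ | $(n\log n)^{-2/3}$ | $(n\log n)^{-2/3}$ |
| $L\gtrsim n^{1/9}$ | $n^{-8/9}$ | $n^{-8/9}$ | $n^{-8/9}$ |

**Corollary 2 (Dense threshold).** *Under Conditions 1–3, let $a_1=a_2=a$, $r_1=r_2=r$ and $m_1,m_2\ge2$. For each of the three classes, the minimax risk is $O(n^{-2r/(2r+1)})$ if and only if*

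$$\min(m_1,m_2)\gtrsim n^{\frac1{2r+1}}\qquad\text{and}\qquad m_1m_2\gtrsim\tau^2n^{\frac{2a}{2r+1}}.$$

**Remark 1 (On the lost section).** High frequencies are best learned from subjects whose sections happen to cluster. If $C$ is unknown, a change in $B$ can be concealed by changing the covariance between two distant regions. Detecting this change requires a section outside the cluster. Under separability, the many frequencies within complete sections act as replicates for covariance estimation, so all sections can serve the cluster.

## 4 Discussion

Corollary 1 confirms the conjectured form of the rate and identifies the missing term. Corollary 2 shows that dense sampling involves two requirements. Each direction must resolve the relevant frequencies, and the total number of measurements must overcome the noise.

The results assume periodic Gaussian surfaces and uniform designs. The estimator uses the smoothness indices, $M$ and $\tau$, and we do not address adaptation. For an unknown separable covariance, one case remains open. If both grid dimensions are finite and at least two, and some $m_\ell\le p_\ell+2$, we only place the risk between $\Psi_0$ and $\Psi_1$.

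## A Proofs of main theorems

Lemmas 1–3 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

The zero estimator has risk at most $M$, so assume $\Psi<1$. Let $\Gamma=C_0^{-1/2}CC_0^{-1/2}$, written in the Fourier basis. Its spectrum lies in $[M^{-1},M]$. Put $A^\star_z=\lambda_z^{1/2}B_z$, let $P$ denote restriction to $\mathcal S$, and set $A^\circ=PA^\star$. Then $A^\circ\in\mathcal A$, each of its tiles has rank at most $R$, and $\|A^\star-A^\circ\|_F^2\lesssim\Psi$.

**Step 1: moment errors.** The range of $C$ lies in $H^{a_1}\otimes H^{a_2}$. Conditioning on the design and applying (2) in each direction gives

$$\mu_*=P\Gamma A^\star,\qquad \sum_{z\in\mathcal S}\lambda_z^{-1/2}A_z\mu_z=P\Gamma A\quad(A\in\mathcal A).$$

Since $\varsigma_1\varsigma_2=\tau$, the conditional covariance of $U'$ is at most $M\Sigma_S\otimes\Sigma_T$, formed with the working noise levels. By (2) and Lemma 2, $\mathbb E|\langle c,Z_Q\rangle|^2\lesssim\bar v_K\|c\|_F^2$ for every array $c$.

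Given the design, all observations are jointly Gaussian and $N_\iota$ has bounded variance. The same bound therefore holds for $N_\iota Z_Q$. Summing over rows or columns yields $\|\mathbb EH_i^2\|_{\rm op}\lesssim D_Q\bar v_K$.

Theorem 3.1 of Minsker (2018) states that, for i.i.d. Hermitian $d\times d$ matrices and $\vartheta,y>0$,

$$\mathbb P\Big(\Big\|\frac1{n\vartheta}\sum_i\psi_0(\vartheta H_i)-\mathbb EH_1\Big\|_{\rm op}\ge y\Big)\le2d\exp\Big(-n\vartheta y+\frac{n\vartheta^2\|\mathbb EH_1^2\|_{\rm op}}2\Big).$$

Thus $\|(\hat\mu_\iota-\mu_\iota)_Q\|_{\rm op}$ exceeds $y\eta_Q$ with probability at most $(4D_Q)^{c_1-y}$, for a constant $c_1$. Its $L^{q_Q}$ norm, with $q_Q=2+2\log(4D_Q)$, is consequently $O(\eta_Q)$.

The weights $\pi_z=\langle j\rangle^{-2b_1}\langle k\rangle^{-2b_2}$ are summable. Set

$$\zeta_Q=\|(\hat\mu_*-\mu_*)_Q\|_{\rm op}+\Big(\sum_z\pi_z\|(\hat\mu_z-\mu_z)_Q\|_{\rm op}^2\Big)^{1/2}.$$

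By Cauchy–Schwarz, $\zeta_Q$ bounds the operator norm of $\hat g(A)-P\Gamma(A-A^\star)$ on $Q$, simultaneously for all $A\in\mathcal A$. By Minkowski's inequality, $\|\zeta_Q\|_{L^{q_Q}}\le c_2\eta_Q$. For $\kappa\ge ec_2$,

$$\mathbb E(\zeta_Q-\kappa\eta_Q)_+^2\le\frac{\mathbb E\zeta_Q^{q_Q}}{(\kappa\eta_Q)^{q_Q-2}}\lesssim\frac{\eta_Q^2}{D_Q}.\tag{7}$$

**Step 2: contraction.** Let $\Delta^t=A^t-A^\circ$ and abbreviate $\Delta=\Delta^{t+1}$. The optimality condition for (4), tested at $A^\circ$, gives

$$M\|\Delta\|_F^2\le\big\{(M-M^{-1})\|\Delta^t\|_F+M\|A^\star-A^\circ\|_F\big\}\|\Delta\|_F+\sum_Q\zeta_Q\|\Delta_Q\|_*+\operatorname{pen}(A^\circ)-\operatorname{pen}(A^\circ+\Delta).$$

Split $\Delta_Q$ into its part orthogonal to both singular subspaces of $A_Q^\circ$ and a remainder of rank at most $2R$. This gives

$$\|A_Q^\circ\|_*-\|A_Q^\circ+\Delta_Q\|_*\le2\sqrt{2R}\,\|\Delta_Q\|_F-\|\Delta_Q\|_*.$$

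Since $\|\Delta_Q\|_*\le\sqrt{D_Q}\|\Delta_Q\|_F$, we obtain

$$\|\Delta^{t+1}\|_F\le(1-M^{-2})\|\Delta^t\|_F+\|A^\star-A^\circ\|_F+\Xi/M,$$

where

$$\Xi^2=\sum_Q\Big\{\sqrt{D_Q}(\zeta_Q-\kappa\eta_Q)_++2\sqrt{2R}\,\kappa\eta_Q\Big\}^2.$$

Iterating, and using (7), $\|\Delta^0\|_F\le1$ and $\Psi\ge1/n$, yields

$$\mathbb E\,\mathcal E(\hat B)\lesssim\Psi+\sum_Q\eta_Q^2.$$

**Step 3: summing over tiles.** A minimizer in (3) for the second direction is at least $K_*$. Monotonicity then gives $K_*v_2(K_*;m_2',\tau_2)\le n\Psi$. Likewise $J_*v_1(J_*;m_1',\tau_1)\le n\Psi$.

Put $d_K=\min(J_K,K)$. Applying Lemma 1(d) in both directions gives

$$J_KK\bar v_K\lesssim n\Psi\log^2(4d_K).$$

The tiles of block $(J,K)$ contribute $\max(J,K)\log\{4\min(J,K)\}\bar v_K/n$. Summing first over dyadic $J\le J_K$,

$$\sum_Q\eta_Q^2\lesssim\sum_K\frac{J_KK\bar v_K}{n}\,\frac{\log^2(4d_K)}{d_K}\lesssim\Psi\sum_K\frac{\log^4(4d_K)}{d_K}\lesssim\Psi.$$

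The last sum is bounded because $K$ is dyadic and $d_K=\min\{K,(K_*/K)^{r_2/r_1}\}$. This proves part 2. For part 1 the errors $\hat\mu_z-\mu_z$ vanish, and the proof is otherwise identical.

**Step 4: separable covariance.** If $m_2\ge p_2+3$, part 2 and Lemma 1(b) suffice. Suppose $2\le m_2\le p_2+2$. Take $\Psi=\Psi_0$ and use all sections for $\hat\mu_*$. It is enough to construct estimators with

$$\sup_{z\in\mathcal S}\mathbb E\|\hat\mu_z-\mu_z\|_F^2\lesssim\Psi.\tag{8}$$

Indeed, we can then omit the second term of $\zeta_Q$ and add $(\sum_z\pi_z\|\hat\mu_z-\mu_z\|_F^2)^{1/2}$ to $\Xi$.

Write $C=C_\alpha\otimes C_\beta$. Normalize the factors so that $\langle j\rangle^{2a_1}(C_\alpha e_j)_j$ averages to one over $|j|\le n$. They are then comparable to $G_1$ and $G_2$. Let $X_j(t)$ be the $j$th Fourier coefficient of $X(\cdot,t)$, and put

$$O=\frac1{2n+1}\sum_{|j|\le n}\langle j\rangle^{2a_1}X_j(T_1)\overline{X_j(T_2)}.$$

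The standardized coefficients have a covariance matrix of bounded operator norm. The Gaussian fourth-moment formula therefore gives

$$\mathbb E(O\mid T)=C_\beta(T_1,T_2),\qquad \operatorname{Var}(O\mid T)\lesssim1/n.$$

For $z=(j,k)$, the array $\mu_z$ is the restriction to $\mathcal S$ of $c_\beta^{-1}\mathbf u\otimes\mathbf w$. Here $c_\beta=\iint C_\beta\asymp1$ and

$$\mathbf u_{j'}=\langle j'\rangle^{a_1}\mathbb E\big[X_{j'}(T_1)\overline{X_j(T_2)}\big]\quad(|j'|\le J_*),\qquad \mathbf w_{k'}=\langle k'\rangle^{a_2}(C_\beta e_k)_{k'}\quad(|k'|\le K_*).$$

Both vectors have bounded norm. Sample means estimate $c_\beta=\mathbb EO$ and $\mathbf u$ with mean squared error $O(J_*/n)=O(\Psi)$.

To estimate $\mathbf w$, split the sample in half. From the first half, estimate the Fourier coefficients of $C_\beta$ with both frequencies at most $n^{1/3}$ in modulus, by averaging $O\,\overline{e_{z'}(T_1,T_2)}$. Call the resulting kernel $\tilde C$. Its integrated variance is $O(n^{-1/3})$. Since $G_2^{-1/2}C_\beta G_2^{-1/2}$ is bounded, its squared bias is $O(n^{-2a_2/3}\operatorname{tr}G_2)$. Hence $\mathbb E\|\tilde C-C_\beta\|_{L^2}^2\lesssim n^{-1/3}$.

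Estimate $(C_\beta e_k)_{k'}$ by $(\tilde Ce_k)_{k'}$ plus the second-half average of

$$\{O-\tilde C(T_1,T_2)\}\,\overline{e_{k'}(T_1)}\,e_k(T_2).$$

This estimator is conditionally unbiased and has mean squared error $O(n^{-4/3})$. With $I_2$ and $v_2$ evaluated at $(K_*;m_2,0)$,

$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\lesssim K_*^{2a_2+1}n^{-4/3}\le\frac{K_*v_2}{n}\,\frac{I_2}{n^{1/3}}\le\Psi\,\frac{I_2}{n^{1/3}}.$$

Because $m_2$ is bounded and $\nu\ge a_2+1/2$, Lemma 1(e) gives $v_2\gtrsim K_*^{a_2}$ and $I_2\lesssim K_*^{a_2}$. Also $K_*^{2r_2+1}v_2\le n$, so $K_*^{3a_2}\lesssim n$. Thus $I_2\lesssim n^{1/3}$.

Finally, project $\hat{\mathbf u}$ and $\hat{\mathbf w}$ onto fixed balls containing their targets, and $\hat c_\beta$ onto a fixed positive interval containing $c_\beta$. Then $\hat c_\beta^{-1}\hat{\mathbf u}\otimes\hat{\mathbf w}$ satisfies (8). ∎

### A.2 Proof of Theorem 2

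It suffices to prove the bound for each direction. We treat the second and drop its subscript.

**Reduction.** Take $B(s,t)=\beta(t)$ and decompose $X=X_0+X^\perp$, where $X_0(t)=\int X(s,t)\,ds$. Let $X^\perp$ have its law under $C_0$ and be independent of $X_0$. We vary only $\beta$, $\sigma$ and the covariance $\tilde G$ of $X_0$.

Reveal $X^\perp$ and subtract it from the data. The column means, together with $Y$ and $T$, are then sufficient. These means are $X_0(T_h)$ plus independent $N(0,\tau_2^2)$ errors. We use Section 2.2 with this noise level.

**Hypotheses.** Fix an integer $N\ge2a+b$. Let $\psi$ be the $N$th derivative of a nonzero real smooth function supported in $[0,1/8]$. For $K\ge1$, put $\psi_i(t)=\psi(Kt-i/8)$ for $0\le i<\lceil K\rceil$. Their supports lie in $[0,1/4]$ and have disjoint interiors. We have

$$\Big\|\sum_ic_i\psi_i\Big\|_u^2\lesssim K^{2u-1}\sum_ic_i^2,\qquad |u|\le N.\tag{9}$$

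For $u=\pm N$, this follows by differentiating or integrating $N$ times. Hölder's inequality gives the intermediate cases.

For a sign vector $\omega$ and a small constant $c>0$, let $f_\omega=cK^{-r-a}\sum_i\omega_i\psi_i$. By (9), $\|f_\omega\|_{2a+b}\lesssim c$. Fix a real smooth $\phi$ supported in $[1/2,3/4]$ with $\|\phi\|_a=1$, and put $h_\omega=1+\langle\phi,f_\omega\rangle_a$. Consider two families:

$$\text{(I)}\qquad\tilde G_\omega=G,\qquad G\beta_\omega=f_\omega;$$

$$\text{(II)}\qquad\tilde G_\omega=G+f_\omega\otimes\phi+\phi\otimes f_\omega,\qquad G\beta_\omega=c\,\frac{h_\omega\phi-f_\omega}{h_\omega^2-\|f_\omega\|_a^2}.$$

The cross-covariance $\tilde G_\omega\beta_\omega$ equals $f_\omega$ in (I). In (II), the identity $\int f\beta=\langle f,G\beta\rangle_a$ shows that it equals $c\phi$ for every $\omega$. Choose $\sigma$ so that $\operatorname{Var}Y=1$. Since $\|\beta\|_b=\|G\beta\|_{2a+b}$, both families satisfy Conditions 1–2 when $c$ is small.

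**Divergence.** Given $T$, the reduced data are centered Gaussian. For small $c$, their covariance $W_\omega$ lies between $W_0/2$ and $2W_0$, where $W_0=\operatorname{diag}(1,\Sigma_T)$. The Kullback–Leibler divergence between two hypotheses is therefore at most a constant times

$$\|W_0^{-1/2}(W_\omega-W_{\omega'})W_0^{-1/2}\|_F^2.$$

Suppose only the $i$th sign differs. In (I), this quantity is $O(c^2K^{-2r-2a}\|\psi_i\|_T^2)$. In (II), the bound has the additional factor $\|\phi\|_T^2$. That factor is at most one, and it vanishes unless a design point lies in $[1/2,3/4]$.

By Lemma 3, the divergence for $n$ subjects is

$$O\big(c^2nK^{-2r-1}/v(K)\big),$$

where $v(K)=v(K;m_2,\tau_2)$ in (I) and $v(K)=v(K;m_2-1,\tau_2)$ in (II). Choose $K$ to solve $K^{2r+1}v(K)=n$, or take $K=1$ if $n<v(1)$. For small $c$ the divergence is at most $1/2$. The corresponding rate (3) is $O(K^{-2r})$.

**Loss.** For any estimator, put $\hat\beta=\int\hat B(s,\cdot)\,ds$. Condition 1 and the dual of (9) with $u=-a$ give

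$$\mathcal E(\hat B)\ge M^{-1}\|G(\hat\beta-\beta_\omega)\|_a^2\gtrsim K^{2a+1}\sum_i\Big|\int\psi_i\,G(\hat\beta-\beta_\omega)\Big|^2.$$

The number $\int\psi_i\,G\beta_\omega$ has modulus $\gtrsim K^{-r-a-1}$. Its sign is $\omega_i$ in (I) and $-\omega_i$ in (II). Each incorrectly estimated sign thus costs $\gtrsim K^{-2r-1}$.

By Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Chapter 2), neighboring divergences of at most $1/2$ force at least $\lceil K\rceil/4$ expected sign errors under some $\omega$. The risk is therefore $\gtrsim K^{-2r}$.

The first direction is symmetric. If $m_1=\infty$, use (I) there and bound $\|\psi_i\|_T$ by $\|\psi_i\|_a$. This is valid because the divergence for a complete path is the supremum over finite sets of locations. Parts 1 and 2 follow.

For part 3, suppose $m_2=1$. Take (II) with $K=1$, but now use the separable covariance $C=G_1\otimes\tilde G_\omega$. We have $\tilde G_\omega(t,t)=G(t,t)$ and $\operatorname{Cov}\{Y,X(s,t)\}=c\phi(t)$. The law of $(Y,T_1,X(\cdot,T_1))$ is thus the same under both hypotheses. The loss bound gives risk $\gtrsim1$. The case $m_1=1$ is symmetric. ∎

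### A.3 Proofs of Proposition 1 and the corollaries

By monotonicity, $\rho\asymp K^{-2r}$ whenever $K^{2r+1}v(K)\asymp n$. Put $K_n=n^{1/(2r+1)}$.

Suppose $\tau=0$ and apply Lemma 1(e). If $m\ge K_n$, then $K\asymp K_n$. Otherwise $\log(e+K/m)\asymp\log(e+K_n/m)$, and solving for $K$ gives (5). If $\tau^2\ge m^{1-2a}$, Lemma 1(a) gives $v\asymp1+\tau^2K^{2a}/m$, which yields (6).

Corollary 1 is the case $m_1=\infty$ of the theorems.

For Corollary 2, the bound $\rho\lesssim K_n^{-2r}$ holds exactly when $v(K)\lesssim1$ for some $K\asymp K_n$. By Lemma 1(a), this means $m\gtrsim K_n+\tau^2K_n^{2a}$. Apply this in both directions, using $m_\ell-1\asymp m_\ell$ and $\tau_\ell^2/m_\ell=\tau^2/(m_1m_2)$. ∎

## B Main lemmas and their proofs

### B.1 Main lemmas

We use the one-way notation of Section 2.2, with finite $m$ and arbitrary $\tau\ge0$. Put $q=\min(p+1,m-1)$, and regard $w(u)=1/\{\tau^2+V(\delta)\}$ as a function of $(u_1,\ldots,u_q)$.

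**Lemma 1.**

*(a) The function $v$ is continuous and nondecreasing in $K$, and*

$$1+\frac{K+\tau^2K^{2a}}m\le v(K;m,\tau)\lesssim1+\frac{\tau^2K^{2a}}m+\Big(\frac Km\Big)^{2a}.$$

*(b) If $m\ge p+3$, then $v(K;m-1,\tau)\asymp v(K;m,\tau)$.*

*(c) For fixed $0<c\le1/4$, with constants also depending on $c$,*

$$I(K;m,\tau)\asymp m^{q+1}\int_{0<u_1<\cdots<u_q<c/m}w(u)\,du.$$

*(d) Let $0\le x\le1$ and $0<\tau_0^2\le2m$. Interpreting $\tau^x\tau_0^{1-x}$ as zero when $\tau=0$,*

$$v(K^x;m,\tau^x\tau_0^{1-x})\lesssim\{1+\min(x,1-x)\log K\}\,v(K;m,\tau)^x.$$

*(e) If $K\le m$, then $v(K;m,0)\asymp1$. If $K\ge m$, then $v(K;m,0)\asymp(K/m)^\nu\log^\varpi(eK/m)$.*

**Lemma 2.** *For every integer $k$, $1/\theta_k\lesssim v(\langle k\rangle;m,\tau)$.*

**Lemma 3.** *Fix a smooth $\psi$ supported in $[0,1/8]$, and let $f$ be a translate of $\psi(K\cdot)$, $K\ge1$. With constants also depending on $\psi$,*

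$$\mathbb E\|f\|_T^2\lesssim K^{2a-1}/v(K;m,\tau).$$

*If $m\ge2$, $f$ is supported in $[0,1/4]$, and $\Omega$ is the event that some $T_h$ lies in $[1/2,3/4]$, then*

$$\mathbb E\big(\|f\|_T^2\,1_\Omega\big)\lesssim K^{2a-1}/v(K;m-1,\tau).$$

### B.2 Proof of Lemma 1

(a) Continuity is clear. By homogeneity,

$$\frac{K^{2a}}I=\frac Km\Big(\mathbb E\frac1{\tau^2K^{2a-1}+V(K\delta)}\Big)^{-1}.$$

Since $K\delta_i=\max(Ku_i,1)$, this proves monotonicity and the lower bound.

If $m\ge p+2$, Markov's inequality gives $u_{p+1}\le(p+1)/m$ with probability at least $1/2$. On this event, $V(\delta)\lesssim\min(K,m)^{1-2a}$. For smaller $m$ the same bound always holds, because $V(\delta)\le1$. The upper bound follows.

(b) The density of $(u_1,\ldots,u_q)$ is

$$2^q\frac{(m-1)!}{(m-1-q)!}(1-2u_q)^{m-1-q},\qquad0<u_1<\cdots<u_q<1/2.\tag{10}$$

For $m\ge p+3$, it is at most $q+1$ times the density for $m-1$. Hence $I(K;m,\tau)\lesssim I(K;m-1,\tau)$. The reverse inequality holds because adding a point decreases the ordered distances.

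(c) The density (10) is $\gtrsim m^q$ when $u_q\le1/(4m)$, and it is always $\lesssim m^qe^{-2mu_q}$. Let $\Phi(y)$ be the integral of $w$ over the ordered region $u_q<\min(y,1/2)$. As $w$ is nonincreasing, $\Phi(Nc/m)\le N^q\Phi(c/m)$. Summing over the shells $(N-1)c/m\le u_q<Nc/m$ proves the claim.

(d) The endpoints are immediate, so let $0<x<1$ and put $F=1+\min(x,1-x)\log K$. For $\delta_i\in[1/K,1]$, with powers taken coordinatewise,

$$V(\delta^x)\le F\,V(\delta)^x.$$

Only $\gamma=0$ needs checking. With $h=\log(\delta_{p+1}/\delta_p)\le\log K$, the ratio is

$$\frac{1+xh}{(1+h)^x}\le\min\{1+xh,(1+h)^{1-x}\}\le F.$$

By (10), the vector $y=(\log u_i)_{i\le q}$ has a log-concave density. If $y=xy'+(1-x)y''$, then $\delta(K^x,y)\le\delta(K,y')^x$, since $y''\le0$. Hölder's inequality now gives

$$\tau^{2x}\tau_0^{2(1-x)}+V(\delta(K^x,y))\le F\,\{\tau^2+V(\delta(K,y'))\}^x(1+\tau_0^2)^{1-x}.$$

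The Prékopa–Leindler inequality (Gardner, 2002) states that nonnegative functions with $f(xy'+(1-x)y'')\ge f_1(y')^xf_0(y'')^{1-x}$ satisfy $\int f\ge(\int f_1)^x(\int f_0)^{1-x}$. Apply it to the reciprocals above, each multiplied by the density of $y$. We obtain

$$I(K^x;m,\tau^x\tau_0^{1-x})\ge\frac{I(K;m,\tau)^x}F\Big(\frac m{1+\tau_0^2}\Big)^{1-x}\ge\frac{I(K;m,\tau)^x}{3F}.$$

For $q=0$ no integration is needed. This proves (d).

(e) Part (a) covers bounded $K/m$, so let $\omega=K/m$ be large and use (c). Each factor $\delta_i^{-2}$ integrates to $O(K)$, and the region $u_i<1/K$ attains this order.

First let $m\ge p+2$ and $\gamma>0$. Then

$$I\asymp m^{p+2}K^p\int_{1/K}^{c/m}u^{-\gamma}\,du.$$

The integral has order $m^{\gamma-1}$, $\log\omega$ or $K^{\gamma-1}$ for $\gamma<1$, $\gamma=1$ or $\gamma>1$, respectively.

Next let $m\ge p+2$ and $\gamma=0$. The logarithm in $V$ is at most $\log(e\omega)$. It is at least $\frac13\log\omega$ unless $\delta_p>\omega^{1/3}/K$ or $\delta_{p+1}<\omega^{2/3}/K$. These two regions contribute $O(m^{p+1}K^p\omega^{-1/3})$. Hence $I\asymp m^{p+1}K^p/\log\omega$.

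Finally, if $m\le p+1$, then $I\asymp K^{m-1}$, except when $m=p+1$ and $\gamma=0$. In that case the same splitting gives $I\asymp K^p/\log K$. Substituting into $v$ proves (e). ∎

### B.3 Proof of Lemma 2

For any random functional $\Lambda$ supported on the design, Cauchy–Schwarz gives

$$\frac1{\theta_k}\le\frac{\mathbb E\|\Lambda\|^2}{\lambda_k|\mathbb E\Lambda e_k|^2}.\tag{11}$$

We may assume $k\ge0$. Fix a large constant $N_0\ge2$ and put $K_0=4N_0^{p+1}$.

**High frequencies.** Suppose $m\ge2$ and $k\ge K_0m$, and take $K=k$. Let $\mathcal D$ consist of the vectors $t=(t_1,\ldots,t_q)$ with

$$t_1\ge1/k,\qquad kt_1\bmod1\in[1/4,3/4],\qquad t_{i+1}\ge N_0t_i,\qquad t_q\le1/(2m).$$

Let $\mathsf d_tf$ be $f(0)$ minus the value at zero of the polynomial interpolating $f$ at $t_1,\ldots,t_q$. The Lagrange weight of $t_1$ is $1+O(1/N_0)$, and the other weights are $O(1/N_0)$. Since $|1-e_k(t_1)|\ge\sqrt2$, a large $N_0$ ensures $1\le|\mathsf d_te_k|\lesssim1$.

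In divided differences, $\mathsf d_tf=(-1)^qt_1\cdots t_q\,f[0,t_1,\ldots,t_q]$. We claim that

$$|e_j[0,t_1,\ldots,t_q]|\lesssim\prod_{i\le q}\min(|j|,1/t_i).$$

If $|j|t_q\le1$, bound the $q$th derivative. Otherwise use induction and the divided-difference recursion in the last two nodes, whose distance is at least $t_q/2$.

Set $t_i=1$ for $i>q$. The frequencies $|j|\asymp N$ then contribute at most a constant times

$$N^{1-2a}\prod_{i\le p+1}\min(1,Nt_i)^2$$

to $\sum_j\lambda_j|\mathsf d_te_j|^2$. Over dyadic $N$, this expression increases geometrically up to $1/t_{p+1}$. It then equals $N^{-\gamma}t_1^2\cdots t_p^2$ up to $1/t_p$, and decreases geometrically afterwards. For $p=0$ the middle range is unbounded and $\gamma>0$. The sum is $O(V(t))$, so

$$\|\mathsf d_t\|^2\lesssim1/w(t).\tag{12}$$

Call an ordered tuple $\mathbf h=(h_0,\ldots,h_q)$ of distinct indices admissible if $t_{\mathbf h}=(T_{h_i}-T_{h_0})_{i=1}^q$ lies in $\mathcal D$. Let $\mathsf d_{\mathbf h}$ be the corresponding functional translated to $T_{h_0}$. Define

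$$\Lambda_{\mathbf h}=w(t_{\mathbf h})\,\overline{\mathsf d_{\mathbf h}e_k}\;\mathsf d_{\mathbf h}$$

for admissible tuples, and $\Lambda_{\mathbf h}=0$ otherwise. Put $\Lambda=\sum_{\mathbf h}\Lambda_{\mathbf h}$. Then

$$\mathcal J:=\mathbb E\Lambda e_k\asymp m^{q+1}\int_{\mathcal D}w.$$

To compare this with $I$, take $c=1/K_0$ in Lemma 1(c). Map $u$ to $t_i=N_0^i(u_i+1/k)$, and decrease $t_1$ by $1/(2k)$ if needed to satisfy the phase condition. This map takes values in $\mathcal D$, is at most two-to-one, and has Jacobian at least one. Monotonicity and homogeneity of $V$ give $w(t)\gtrsim w(u)$. Hence $\mathcal J\gtrsim I(k;m,\tau)$.

Now expand $\mathbb E\|\Lambda\|^2$ over pairs of tuples. Disjoint tuples are independent and have no common noise term. By rotation invariance, $\mathbb E\Lambda_{\mathbf h}e_j=0$ for $j\ne k$. These pairs contribute at most $\lambda_k\mathcal J^2$.

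For overlapping tuples, use $2|\langle\Lambda_{\mathbf h},\Lambda_{\mathbf h'}\rangle|\le\|\Lambda_{\mathbf h}\|^2+\|\Lambda_{\mathbf h'}\|^2$. By (12), $\|\Lambda_{\mathbf h}\|^2\lesssim w(t_{\mathbf h})$. Every admissible tuple overlapping an admissible $\mathbf h$ lies within $1/m$ of $T_{h_0}$. Given the points of $\mathbf h$, their number is at most $(q+1+N)^{q+1}$, where $N$ is binomial with mean at most two. Its expectation is bounded, so the overlapping pairs contribute $O(\mathcal J)$.

By (11),

$$1/\theta_k\le1+O\big(1/(\lambda_k\mathcal J)\big)\lesssim v(k;m,\tau).$$

**Remaining cases.** For $m'\le m$, form $\lfloor m/m'\rfloor$ disjoint groups of $m'$ points and average their functionals $\xi_k$. By (2), the expected inner product between two groups is $\lambda_k$. Thus (11) gives

$$\frac1{\theta_k(m)}\le1+\frac{2m'}m\,\frac1{\theta_k(m')}.\tag{13}$$

Directly, $1/\theta_k(1)=\{G(0,0)+\tau^2\}/\lambda_k$. This proves the lemma for $m=1$. With (13) and Lemma 1(a), it also covers $k<2K_0$.

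If $2K_0\le k<K_0m$, take $m'=\lfloor k/K_0\rfloor$. The high-frequency case and Lemma 1(a) give $1/\theta_k(m')\lesssim1+\tau^2k^{2a}/m'$. Then (13) yields $1/\theta_k(m)\lesssim1+\tau^2k^{2a}/m\le v(k;m,\tau)$. ∎

### B.4 Proof of Lemma 3

Suppose $T_h$ lies in the support of $f$. Let $\delta^h$ be the vector of Section 2.2, with distances measured from $T_h$. We first prove

$$\|f\|_T^2\lesssim1/V(\delta^h).\tag{14}$$

It suffices to find a function that agrees with $f$ on the design and satisfies this bound in squared $H^a$ norm. Write $\delta=\delta^h$ and $\delta_0=1/K$. If $\delta_{p+1}=1/K$, use $f$ itself. Assume therefore that $\delta_{p+1}>1/K$.

Translate $T_h$ to $t_0=0$ and identify $\mathbb T$ with $[-1/2,1/2)$. Order the other points $t_1,t_2,\ldots$ by distance from zero. Let $P$ be the polynomial interpolating $f$ at $t_0,\ldots,t_{\min(p,m-1)}$. Its Newton coefficients satisfy

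$$|f[t_0,\ldots,t_j]|\lesssim(\delta_1\cdots\delta_j)^{-1}.\tag{15}$$

Indeed, let $t_0,\ldots,t_i$ be those of the nodes $t_0,\ldots,t_j$ within $1/K$ of zero. Since $f$ vanishes at the others, the coefficient equals the divided difference of $f/\prod_{l=i+1}^j(\cdot-t_l)$ at $t_0,\ldots,t_i$. This function is supported within $1/(8K)$ of zero. Its $i$th derivative is $O(K^i/(\delta_{i+1}\cdots\delta_j))$, which proves (15).

Choose a smooth $\chi$ equal to one on $[-1/8,1/8]$ and supported in $(-1/2,1/2)$. For $\delta_p\le D\le\delta_{p+1}$, the function $F_D=P\,\chi(\cdot/D)$ agrees with $f$ at every design point. By (15),

$$F_D(t)=\frac{D^p}{\delta_1\cdots\delta_p}\,g_D(t/D),$$

where the $g_D$ have common compact support and uniformly bounded derivatives of each order. If $\gamma>0$, take $D=\delta_{p+1}$. The scaling bound $\|g_D(\cdot/D)\|_a^2\lesssim D^{1-2a}$ gives (14).

If $\gamma=0$, average $F_D$ over the $N\asymp\log(e\delta_{p+1}/\delta_p)$ values $D=2^i\delta_p\le\delta_{p+1}$, $i\ge0$. Put $y_{D,k}=\min\{D\langle k\rangle,(D\langle k\rangle)^{-1}\}$. Integration by parts gives

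$$|(F_D)_k|\lesssim\frac{\langle k\rangle^{-p-1}\,y_{D,k}}{\delta_1\cdots\delta_p}.$$

Both $\sum_Dy_{D,k}$ and $\sum_k\langle k\rangle^{-1}y_{D,k}$ are bounded. Since $2a=2p+1$, the squared $H^a$ norm of the average is $O(N^{-1}\delta_1^{-2}\cdots\delta_p^{-2})$. This completes the proof of (14).

For $\tau>0$ we also have $\|f\|_T^2\le\tau^{-2}\sum_h|f(T_h)|^2$. Use this bound if $V(\delta^h)\le\tau^2$ for all points in the support, and use (14) otherwise. In either case,

$$\|f\|_T^2\lesssim\sum_{h:\,T_h\in\operatorname{supp}f}\frac1{\tau^2+V(\delta^h)}.\tag{16}$$

The vector $\delta^h$ is independent of $T_h$, so the expectation of (16) is $O(I/K)$. Combining this with $\|f\|_T^2\le\|f\|_a^2\lesssim K^{2a-1}$ proves the first assertion.

For $m\ge p+3$, the second assertion follows from Lemma 1(b). For smaller $m$, sum over the boundedly many choices of a point in $[1/2,3/4]$. That point is at distance at least $1/4$ from the support of $f$. Deleting it increases each $\delta_i^h$ by a factor of at most four. Hence (16) gives

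$$\mathbb E\big(\|f\|_T^2\,1_\Omega\big)\lesssim I(K;m-1,\tau)/K.$$

Together with $\|f\|_T^2\lesssim K^{2a-1}$, this proves the second assertion. ∎
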